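# Competing with Every Item Clustering in Recommender Systems: A Bandit Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online service with many users and many items cannot afford to learn every user's opinion of every item. Clustering based recommenders avoid this cost by grouping the items in advance, but their guarantees depend on the clustering they are given. We show that no clustering needs to be given. For $N$ items and $T$ periods, we construct one algorithm whose regret is $\tilde O(\sqrt{K(S+N)T})$ against every sequence of recommendations that uses $K$ distinct items and has $S$ runs. A run is a stretch of one user's visits during which the item does not change, so $S$ is the number of users when preferences are fixed. The sizes of the user space and the item space therefore add, whereas they multiply in the classical bound $\sqrt{SNT}$. The algorithm knows neither $K$ nor $S$ and uses no similarity information about items. Arrivals and payoffs may be arbitrary, provided that they do not react to the recommendations. We prove that the bound is optimal up to logarithmic factors, and that it is unattainable if payoffs react. With Lipschitz contexts, the algorithm competes with every layer of every item cluster tree at once.

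Index terms-- Recommender systems; online learning; item clustering; adversarial bandits; long-term memory.

## 1. INTRODUCTION

A recommender system observes a user's response only to the item it shows. With $M$ users and $N$ items, running a separate multi-armed bandit algorithm for each user gives regret of order $\sqrt{MNT}$ [1]. This bound says nothing until the average user has made $N$ visits. Yet a short list of $K\ll N$ items may be enough to serve nearly everyone well. The difficulty is that the system knows neither the list nor which entry suits which user.

One approach is to supply the missing structure. Song, Tekin and van der Schaar [2] take an item cluster tree as input and learn which of $K$ given clusters is best in each context. They aim to treat contexts and items separately, because methods that partition the joint space [3][4] pay for the product of the two sizes. Their work leaves open how to choose the layer of the tree, and what can be done when no good tree is available.

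A second approach learns the structure from stochastic payoffs. Item similarities are estimated in [5], and user clusters are recovered under separation or conditioning assumptions in [6][7]. The closest result of this kind is due to Lee et al. [8]. For i.i.d. users who fall into $K$ groups with identical mean payoffs, they obtain regret $\tilde O(\sqrt{K^3(M+N)T})$.

A third approach competes with the best short list in hindsight. With full feedback, this is the long-term memory problem of Bousquet and Warmuth [9]. Bandit versions have been studied for sparse losses [10] and for sequences of tasks [11][12]. Azizi et al. [11] use essentially our benchmark, for users who arrive one after another. Their square-root bound requires the optimal items to be identifiable within each task. To our knowledge, the minimax regret without such assumptions was unknown.

In this paper, we determine it up to logarithmic factors. Firstly, the regret of not knowing the list or the assignment of users is only the sum of two unavoidable terms: $\sqrt{KMT}$, which is paid even if the list is known, and $\sqrt{KNT}$, which is paid even if the grouping of the users is known. Secondly, this holds for adversarial payoffs, for users who are interleaved in any order, and for preferences that change at unknown times. Thirdly, one algorithm attains the bound for all list sizes and all numbers of changes. Table I compares the guarantees.

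**Table I. Comparison of regret bounds, omitting logarithmic factors**

| | Structure required | Payoffs | Changing benchmark | Regret |
|---|---|---|---|---|
| Bandit per user, on clusters | $K$ given clusters | Adversarial | No | $\sqrt{KMT}$, for those clusters only |
| Bandit per user, on items [1] | None | Adversarial | No | $\sqrt{MNT}$ |
| Exp3.S, one user [1] | $S$ known | Adversarial | Yes | $\sqrt{SNT}$ |
| [8] | $K$ user types | Stochastic | No | $\sqrt{K^3(M+N)T}$ |
| This paper | None | Adversarial, non-reactive | Yes | $\sqrt{K(S+N)T}$ |

The algorithm spreads items by word of mouth. Users try a few items in short trials. An item that beats the current recommendation receives a vote, and items with more votes are tried by more users. Each vote comes with a gain in payoff, and it buys only as much further exploration as that gain can pay for. Useless items are therefore cheap, while an item that is responsible for much regret spreads exponentially fast.

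Several components are borrowed. Trials run on the geometric intervals of [13], and random tests at many scales follow [14]. Each trial uses the Prod update [15], started from a tiny weight so that almost nothing is lost against a default policy [16][17]. Improving a solution by a sequence of online learners follows [18][11], and reweighting to find a small covering set goes back to [19]. The new ingredients are the voting process that pays for itself and the analysis of its growth.

## 2. SYSTEM MODEL

### 2.1. Recommender System

The items are $\mathcal I=\{1,\dots,N\}$ with $N\ge2$, and the horizon $T\ge4$ is known. In period $t$ the system observes a context $x_t$, recommends an item $i_t$, and observes only the payoff $r_t(i_t)\in[0,1]$. For a distribution $a$ on $\mathcal I$, we write $r_t(a)=\sum_i a(i)r_t(i)$.

**Assumption 1 (Non-reactive environment):** The sequence $(x_t,r_t)_{t\le T}$ is fixed before the system starts.

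Random arrivals and payoffs, such as those of [2], are covered by conditioning on them.

A *segmentation* is a map $\sigma$ from contexts to labels, and we call the labels *users*. The label may be the user's identity, or a grid cell containing the context. The system is given $F\ge1$ segmentations. The basic case is $F=1$; larger $F$ allows several resolutions to be used together. The number of users need not be known.

### 2.2. Benchmarks and Item Clusters

A *benchmark* is any sequence $i^*=(i_1^*,\dots,i_T^*)$ of items. It may be chosen with knowledge of all payoffs. Given a segmentation, a *run* is a maximal set of consecutive visits of one user on which $i_t^*$ is constant. Let $K$ be the number of distinct items in $i^*$. Let $S$ be its number of runs, minimized over the $F$ segmentations. Then $K\le S\le T$.

These benchmarks dominate cluster based ones. Suppose that the items are partitioned into $K$ clusters, and that a policy recommends a uniformly random item of cluster $k_t$ in period $t$, as in [2]. Draw one uniform representative from each cluster, and always recommend the representative of $k_t$. The expected total payoff is unchanged, so some fixed choice of representatives does at least as well. That choice is a benchmark with at most $K$ items and with no more runs than $(k_t)$.

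### 2.3. Problem Formulation

The regret against $i^*$ is

$$R(T,i^*)=\sum_{t=1}^T r_t(i_t^*)-E\sum_{t=1}^T r_t(i_t),\tag{1}$$

where the expectation is over the system's randomization. The goal is one algorithm whose regret against every benchmark is as small as that benchmark's $K$ and $S$ permit. Throughout, $\Lambda=\lceil\log_2T\rceil+3$, and $\tilde O$ hides powers of $\Lambda$.

## 3. PROPOSED RECOMMENDATION ALGORITHM

This section presents the *Word-of-Mouth Recommendation (WMR)* algorithm. It is a pipeline of stages $j=1,\dots,J$ with *shares* $w_j$, where

$$\alpha=\frac1{2^{13}F\Lambda^{14}},\qquad J=\Big\lceil\frac{\ln T}{\alpha}\Big\rceil+1,\qquad w_j=\alpha(1-\alpha)^{J-j}.\tag{2}$$

Every period enters stage 1 with the uniform distribution as its *suggestion*. Stage $j$ keeps a period with probability $w_j$, in which case it makes the recommendation and is the only stage to see the payoff. Otherwise it passes the period on with a revised suggestion. If no stage keeps the period, the item is drawn from the last suggestion.

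We now describe a stage with share $w$. At the start, it draws a *type* $(\sigma,n,g)$ uniformly at random. Here $\sigma$ is one of the segmentations, and $n,g$ are powers of two with $1\le g\le n\le T$. The stage looks for items that gain about $g$ over its incoming suggestions during $n$ visits of one user.

Number each user's visits to this stage $1,2,\dots$. A *window* of length $n$ consists of visits $kn,\dots,(k+1)n-1$ of one user, for an integer $k\ge1$. At most $T/n$ such windows ever open. Put

$$\eta=\frac{2\Lambda}{g},\quad \rho=\eta^2n,\quad m=\Big\lfloor\frac{w}{2\rho}\Big\rfloor,\quad q=\frac{wg^2}{160\Lambda^4T},\quad b=\min\Big\{\frac Tn,\ \frac{\Lambda^2}{g}\sqrt{\frac{NT}{w}}\Big\}.\tag{3}$$

Each window has $m$ trial *slots* and casts at most one vote. Let $V_i$ be the number of votes cast so far for item $i$ in this stage, and let $V=\sum_iV_i$. When a window opens, each slot independently receives item $i$ with probability

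$$p_i=\frac qm\Big(V_i+\frac{V+b}{N}\Big),\tag{4}$$

and otherwise stays empty. If $m=0$, there are no trials. If $m\ge1$, then $m\ge w/(4\rho)$ and $2V+b\le3T/n$, so $\sum_ip_i\le3/(10\Lambda^2)<1$. Table II gives the complete procedure.

**Table II. One stage of the WMR algorithm**

```
1:  Input: share w. Draw a type, compute (3), and set all V_i = 0.
2:  for each period t that arrives, with suggestion a_t, do
3:     If t opens a window, fill its slots using (4). A filled slot s,
       holding item e_s, starts running with wealth z_s = T^(-2).
4:     If t lies in a window whose total wealth has never reached 1/2,
       let a'_t give weight z_s to e_s for each running slot s of that
       window, and the remaining weight to a_t. Otherwise a'_t = a_t.
5:     With probability 1-w, pass t on with suggestion a'_t. Otherwise:
6:        Draw a task. Each of "probe s" and "control s", s = 1,...,m,
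          has probability ρ/w. With the remaining probability, no task.
7:        If the task is "probe s" and slot s of t's window is running,
          recommend e_s, observe r, and set z_s = z_s(1 + ηr/ρ).
8:        In every other case, recommend an item drawn from a_t and
          observe r. If the task is "control s" and slot s of t's window
          is running, set z_s = z_s(1 - ηr/ρ).
9:        Stop a slot, freezing its wealth, when z_s ≥ 1/2 (a success)
          or z_s ≤ T^(-2) exp(-9Λ²).
10:       At the first success in a window, add a vote for that item.
11: end for
```

The algorithm runs in time polynomial in $N$, $T$ and $F$. Its performance is as follows.

**Theorem 1:** Under Assumption 1, WMR satisfies

$$R(T,i^*)\le 2^{36}\Lambda^{21}\sqrt{F\,K(S+N)\,T}\tag{5}$$

simultaneously for all benchmarks $i^*$.

*Proof:* See the Appendix.

The form of (5) can be seen by ignoring logarithms and taking $w\approx1$. A vote earns about $g$. It buys its item a trial in each later window with probability $q\approx g^2/T$, which costs about $g$ in total. Suppose that a benchmark item gains $g$ in each of $S_i$ runs. Each of its votes then produces about $S_iq$ new votes, so it spreads once its total gain $S_ig$ exceeds $\sqrt{S_iT}$. These thresholds sum to at most $\sqrt{KST}$. The term $(V+b)/N$ in (4) reinvests gains in the search for new items, and it leads in the same way to $\sqrt{KNT}$.

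## 4. PERFORMANCE COMPARISON

We compare (5) with lower bounds and then with earlier guarantees.

### 4.1. Limits on Every Algorithm

**Theorem 2:** Let $2\le K\le\min\{S,N\}$ and $T\ge K(S+N)$, and let contexts be user identities. For every algorithm, there are a non-reactive environment and a benchmark with at most $K$ items and $S$ runs such that $R(T,i^*)\ge\frac1{40}\sqrt{K(S+N)T}$.

*Proof:* By [1, Theorem 5.1], for $A\ge2$ arms and $n\ge A$ periods there is a distribution on payoff sequences under which every algorithm has expected regret at least $\sqrt{An}/20$ against the best arm.

Let $U$ users arrive in turn, each for $n=\lfloor T/U\rfloor$ periods. Give each an independent copy of this distribution on the first $A$ items. All other items pay zero. Leftover periods belong to the last user and pay zero. If $T\ge UA$, the expected regret against each user's best item is at least $\sqrt{UAT/2}/20$, so some realization attains this value.

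Both $(U,A)=(S,K)$ and $(U,A)=(K,N)$ give benchmarks with at most $K$ items and $S$ runs. One of them has $UA\ge K(S+N)/2$. ∎

Adapting to an unknown number of switches is known to be impossible against a reactive adversary [20]. The additive bound fails for such an adversary even when $K$ and $S$ are known.

**Theorem 3:** Let $N\ge16$ and $T=N\lfloor N/16\rfloor$. If payoffs may depend on past recommendations, every algorithm can be forced to have expected regret at least $T/8$ against the best benchmark with $K\le2$ and $S\le N$. For these values, $\sqrt{K(S+N)T}=O(T^{3/4})$.

*Proof:* Let $N$ users each visit $n=\lfloor N/16\rfloor$ times. Give each user-item pair an independent fair bit. The pair pays this bit until it has been recommended once, and pays zero afterwards. The algorithm earns at most $1/2$ per period in expectation.

Draw two distinct items uniformly, independently of everything else. For each user, at least one of them has bit 1 with probability $3/4$. The probability that either is ever recommended to this user is at most $2n/N\le1/8$. Assigning each user the better of the two therefore earns at least $5T/8$ in expectation. ∎

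### 4.2. Comparison with Cluster Tree Methods

Let contexts lie in $[0,1]^{d_C}$, and suppose that $E[r_t(i)\mid x_1,\dots,x_T]=\mu_{i,x_t}$. As in [2], assume that $|\mu_{i,x}-\mu_{i,x'}|\le L_C\|x-x'\|_\infty$. Run WMR with the grids of side $1,\frac12,\dots,2^{-\lceil\log_2T\rceil}$ as its segmentations.

**Corollary 1:** (a) For every partition of the items into $K$ clusters, the expected regret against the best cluster for each context is

$$\tilde O\Big(\big(KL_C^{d_C}\big)^{\frac1{d_C+2}}\,T^{\frac{d_C+1}{d_C+2}}+\sqrt{KNT}\Big).\tag{6}$$

(b) Suppose that, for every $\Delta\in(0,1]$, some unknown partition has $O(\Delta^{-d_I})$ clusters within which mean payoffs differ by at most $\Delta$ at every context. Put $d=d_C+d_I$. For fixed $L_C$, the expected regret against the best *item* for each context is

$$\tilde O\Big(T^{\frac{d+1}{d+2}}+N^{\frac1{d_I+2}}\,T^{\frac{d_I+1}{d_I+2}}\Big).\tag{7}$$

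*Proof:* (a) In each cell of side $h$, use the cluster that is best at the center. This loses at most $L_Ch$ per period and has at most $h^{-d_C}$ runs. By Section 2.2 and Theorem 1, the regret is at most
$$L_ChT+\tilde O\Big(\sqrt{K(h^{-d_C}+N)T}\Big).$$
Choose $h$ within a factor of two of $h_0=(K/(L_C^2T))^{1/(d_C+2)}$. If $h_0>1$, take $h=1$. If $h_0<1/T$, then (6) already exceeds $T$.

(b) We may assume that $N\le T$. Add $T\Delta$ to (6), with $K=O(\Delta^{-d_I})$ and $\Delta=\max\{T^{-1/(d+2)},(N/T)^{1/(d_I+2)}\}$. ∎

With its best tuning, Theorem 1 of [2] gives $\tilde O(T^{(d_C+2)/(d_C+3)})$ against one given partition. Bound (6) has a smaller exponent and holds against all partitions.

The hypothesis of (b) holds for the exponential tree metric of [2] with bounded branching. The first term of (7) is the minimax rate when the item metric is known [3][4]. WMR attains this rate without the tree whenever $N\le T^{d_C/(d+2)}$.

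### 4.3. Comparison with User Clustering and Switching Methods

Suppose that $M$ users fall into $K$ groups with identical mean payoffs. The optimal policy then uses at most $K$ items, so Theorem 1 gives $\tilde O(\sqrt{K(M+N)T})$. This removes a factor $K$ from the bound of [8], for any arrival order. It is enough that the members of a group share a best item.

With a single user, Theorem 1 concerns an adversarial bandit whose benchmark switches $S-1$ times among $K$ of the $N$ arms. Since $K(S+N)\le2SN$, the bound is never worse than that of Exp3.S, up to logarithms. It is polynomially better when $K$ is polynomially smaller than both $S$ and $N$. The proof of Theorem 2 applies here too, with time blocks in place of users.

## 5. CONCLUSIONS

A recommender system can compete with every clustering of its items at a cost that is additive in the number of users and the number of items. The minimax regret is $\sqrt{K(S+N)T}$ up to logarithmic factors, and one algorithm attains it for all $K$ and $S$ in any non-reactive environment. The result settles the rate only. The constant and the power of the logarithm in (5) are far too large for practical use, and we report no experiments. Finding the correct logarithmic factor remains open.

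## APPENDIX: PROOF OF THEOREM 1

Fix a benchmark, and a segmentation $\sigma^*$ under which it has $S$ runs.

Sections A.1-A.4 concern one stage, with share $w$. A stage uses no feedback from later stages. We may therefore condition on all the randomness of the earlier stages. The set $\mathcal T$ of periods reaching this stage and their suggestions $a_t$ are then fixed, while the stage's own randomness is unaffected. On $\mathcal T$, the benchmark has at most $K$ items and $S$ runs. Define

$$\delta_t(i)=r_t(i)-r_t(a_t),\qquad X=\sum_{t\in\mathcal T}\delta_t(i_t^*),\qquad X'=\sum_{t\in\mathcal T}\big(r_t(i_t^*)-r_t(a_t')\big).$$

Thus $X$ and $X'$ are the regrets of the incoming and outgoing suggestions. Let $V_{\rm end}$ be the final number of votes.

In each period of its window, a running slot that holds $i$ has its wealth multiplied by a factor $1+y_t$. Its probe and its control each occur with probability $\rho$. Hence, given the past,

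$$Ey_t=\eta\delta_t(i),\qquad Ey_t^2\le\frac{2\eta^2}{\rho}=\frac2n,\qquad |y_t|\le\frac\eta\rho=\frac{g}{2\Lambda n}\le\frac12.\tag{8}$$

### A.1. Votes Pay for Exploration

**Lemma 1:** For every fixed type,

$$X-EX'\ge\frac{g}{4\Lambda}EV_{\rm end}-1,\tag{9}$$

and the expected regret in the periods kept by the stage is at most

$$wX+w(X-EX'+1)+\Lambda\sqrt{wNT}.\tag{10}$$

*Proof:* Let $Z$ be the total wealth of a window, including frozen slots. Until $Z$ first reaches $1/2$,
$$r_t(a_t')-r_t(a_t)=\sum_{s\text{ running}}z_s\delta_t(e_s).$$
By (8), this is the conditional expected increment of $Z/\eta$. Afterwards, $a_t'=a_t$. The value of $Z$ stopped on reaching $1/2$ is nonnegative, and it is at least $1/2$ if the window votes. The expected gain in the window is therefore at least
$$\frac1\eta\Big(\frac12\Pr(\text{vote})-\frac m{T^2}\Big).$$
There are at most $T/n$ windows, $m\le n$, and $1/\eta\le T$. Summing gives (9).

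If every kept period followed $a_t$, the expected regret in these periods would be $wX$. Only probes deviate from $a_t$. By (8), the expected extra loss caused by a slot is $-(\rho/\eta)E\sum_ty_t$, where the sum covers the periods in which it runs. Its wealth never falls below $\frac12T^{-2}e^{-9\Lambda^2}$, so
$$\sum_ty_t\ge\sum_t\ln(1+y_t)\ge-10\Lambda^2.$$
A filled slot thus costs at most $10\Lambda^2\rho/\eta=20\Lambda^3n/g$ in expectation. By (4), a window has at most $q(2EV_{\rm end}+b)$ filled slots in expectation. The total extra loss is at most
$$\frac Tn\,q\,(2EV_{\rm end}+b)\,\frac{20\Lambda^3n}{g}=w\,\frac{g}{4\Lambda}EV_{\rm end}+\frac{wgb}{8\Lambda}.$$
Now (9) and the definition of $b$ give (10). ∎

### A.2. Good Windows Produce Votes

A window is *good for $i$* if all its $n$ visits occur, the sum of $\delta_t(i)$ over it is at least $g$, and the sum over each initial part of it is at least $-4\Lambda g$.

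Order the windows by opening time. Attach to each window its own independent randomness: the variables used to fill its slots and, for each of its periods, the keep decision, the task and a sample from $a_t$. A window's outcome depends only on this randomness and on the vote counts at its opening. Those counts depend only on windows that opened earlier.

Let $\Pr_u$ denote probability conditional on the entire randomness of the windows that open before $u$. Call $u$ *quiet* if $\Pr_u(u\text{ casts no vote})\ge1/2$, and *loud* otherwise.

**Lemma 2:** Let $m\ge1$. If $u$ is quiet and good for $i$, then

$$\Pr\nolimits_u(u\text{ votes for }i)\ge\frac q4\Big(V_i+\frac{V+b}{N}\Big),\tag{11}$$

where the counts are taken at the opening of $u$.

*Proof:* We first show that a slot holding $i$ succeeds with probability at least $3/4$. Let $z(k)$ be its wealth after $k$ visits if the stopping rules are ignored. Let $D_k$ be the sum of $\delta_t(i)$ over those visits.

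For $y\ge-1/2$, we have $1/(1+y)\le1-y+2y^2$. By (8), the process $e^{\eta D_k-4k/n}z(0)/z(k)$ is therefore a nonnegative supermartingale starting at 1. By the maximal inequality, it stays below 4 with probability at least $3/4$. On that event,
$$\ln\frac{z(k)}{z(0)}>\eta D_k-6\qquad\text{for all }k\le n.$$
The right side is always at least $-8\Lambda^2-6>-9\Lambda^2$, so the lower stopping rule is never triggered. At $k=n$ it is at least $2\Lambda-6\ge2\ln T$, so $z(n)>1$. Hence the slot succeeds.

Whether the slots other than $s$ succeed is independent of the content of slot $s$. Since $u$ is quiet, none of them succeeds with probability at least $1/2$. The probability that slot $s$ holds $i$ and is the only successful slot is thus at least $p_i/2-p_i/4$. These $m$ events are disjoint, and each gives a vote for $i$. Their total probability is at least $mp_i/4$, which is (11). ∎

### A.3. Large Regret Forces Many Good Windows

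A vote affects only windows that open later. We therefore need good windows that are suitably ordered in time. Given a type and an integer $Q$, define:

- a *batch* for $i$: a set of $Q$ windows that are good for $i$;
- a *chain* for $i$: a sequence of $\Lambda$ batches for $i$, each ending before the next begins;
- an *era*: a family of chains, no two of which share a window. Different chains may belong to the same item.

**Lemma 3:** If $X\ge32\Lambda^7S$, there are a type $(\sigma^*,n,g)$ and an integer $P$ such that

$$\frac{X}{64\Lambda^{11}g}\le P\le\min\Big\{S,\frac Tn\Big\}\tag{12}$$

and the following holds with $Q=\lceil P/(2K)\rceil$. There are $\Lambda$ eras, each ending before the next begins, and each containing at least $P/(2Q)$ chains.

*Proof:* There are at most $\Lambda^2$ pairs $(n,g)$. We also use a splitting fact. A sequence with terms at most 1 and sum $G\ge2\Lambda^3$ contains $\Lambda^3$ successive intervals, each with sum at least $G/(2\Lambda^3)$. To see this, cut whenever the sum since the last cut reaches that value. Each piece has sum at most $G/\Lambda^3$, so $\Lambda^3$ cuts can be made.

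Let $S_i$ be the number of runs of item $i$ on $\mathcal T$. For a time interval $I$, let $G_i(I)$ be the sum of $\delta_t(i)$ over those $t\in I\cap\mathcal T$ with $i_t^*=i$.

*Step 1: one item and one interval.* Suppose that $G_i(I)\ge4\Lambda S_i>0$. Each run of $i$ that meets $I$ does so in a set of consecutive visits of one user, which we call a piece. By dyadic decomposition, any set of consecutive visits is a disjoint union of at most $2\Lambda$ complete windows of various lengths.

In each piece, choose the window, of any length, with the largest sum $\gamma$ of $\delta_t(i)$. Pieces with $\gamma<1$ contribute at most $2\Lambda S_i\le G_i(I)/2$ in total.

For any other piece, let $n$ be the length of the chosen window, and let $g$ be the power of two with $g\le\gamma<2g$. Then $g\le n$. Every set of consecutive visits in the piece has sum at most $2\Lambda\gamma\le4\Lambda g$. An initial part of the chosen window has sum $\gamma$ minus the sum of the remaining part, which is at least $-4\Lambda g$. So this window is good for $i$ under the pair $(n,g)$.

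The values $g$ of these pieces add up to at least $G_i(I)/(8\Lambda)$. Hence some pair $(n,g)$ accounts for at least $G_i(I)/(8\Lambda^3g)$, and at most $S_i$, chosen windows. They lie in $I$, and the benchmark equals $i$ on them.

*Step 2: all items and one interval.* Suppose that $G=\sum_iG_i(I)\ge16\Lambda^4S$. Call $i$ heavy if $G_i(I)\ge8\Lambda^4S_i>0$. The heavy items contribute at least $G/2$.

For a heavy item $i$, the splitting fact gives $\Lambda^3$ successive subintervals of $I$, on each of which $G_i$ is at least $G_i(I)/(2\Lambda^3)\ge4\Lambda S_i$. Apply Step 1 to each. Some pair $(n,g)$ is returned for $\Lambda$ of them, and we assign this pair to $i$. Each of these $\Lambda$ subintervals contains
$$Q_i=\Big\lceil\frac{G_i(I)}{16\Lambda^6g}\Big\rceil\le S_i$$
chosen windows of that pair.

Some pair is assigned to heavy items with total contribution at least $G/(2\Lambda^2)$. Retain only those items. Then
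$$\frac{G}{32\Lambda^8g}\le\sum_iQ_i\le S.$$

*Step 3: the whole horizon.* The splitting fact gives $\Lambda^3$ successive intervals, each with $G\ge X/(2\Lambda^3)\ge16\Lambda^4S$. Step 2 returns the same pair $(n,g)$ for $\Lambda$ of them. Set $P=\lceil X/(64\Lambda^{11}g)\rceil$.

In each of these intervals, $P\le\sum_iQ_i\le S$. Windows chosen for different items are distinct, because the benchmark differs on them. There are thus at least $P$ distinct windows of length $n$, so $P\le T/n$.

Finally, within each interval, group the windows of item $i$ into $\lfloor Q_i/Q\rfloor$ chains, taking one batch from each of its $\Lambda$ subintervals. The number of chains is at least
$$\frac{P-K(Q-1)}{Q}\ge\frac{P}{2Q}.\qquad∎$$

### A.4. Growth of the Votes

Put $\Psi=2^{25}\Lambda^{14}\sqrt{K(S+N)T}$.

**Lemma 4:** If $X\ge\Psi/\sqrt w$, then for some type,
$$X-EX'\ge\frac{X}{2^{13}\Lambda^{12}}-1.$$

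*Proof:* Since $S\le T$, Lemma 3 applies. Use its type, its eras, and its numbers $P$ and $Q$. We will show that $EV_{\rm end}\ge P/32$. The lemma then follows from (9) and (12).

*Step 1: parameters.* By (12), $Pg\ge2^{19}\Lambda^3\sqrt{K(S+N)T/w}$. Hence
$$PQq\ge\frac{P^2q}{2K}\ge2^{29}\Lambda^2(S+N).$$
Together with $P\le S$, this gives the first two of the inequalities

$$Qq\ge2^{11}\Lambda,\qquad \frac{PQq}{N}\ge2^{11}\Lambda,\qquad \frac{Pqb}{N}\ge2^{11}\Lambda.\tag{13}$$

If $b=T/n$, the third follows from the second, because $T/n\ge P\ge Q$. Otherwise,
$$\frac{Pqb}{N}=\frac{Pg}{160\Lambda^2}\sqrt{\frac{w}{NT}}\ge\frac{2^{19}\Lambda}{160}\ge2^{11}\Lambda.$$
Also $w/(2\rho)=20\Lambda^2qT/n\ge Qq\ge1$, so $m\ge1$.

*Step 2: concentration.* Let $Y_u\in\{0,1\}$ be determined by the windows up to and including $u$, and put $\pi_u=\Pr_u(Y_u=1)$. The conditional expectation of $e^{\pi_u/2-Y_u}$ is at most 1. By Markov's inequality, for any fixed set of windows,

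$$\sum_uY_u\ge\frac12\sum_u\pi_u-\Lambda\tag{14}$$

with probability at least $1-e^{-\Lambda}$. Apply (14) in three ways:

1. to each batch, with $Y_u$ indicating a vote for the batch's item;
2. to the union of the first batches of each era's chains, with $Y_u$ indicating that $u$ is the first window of its batch, in opening order, to vote for the batch's item;
3. to all windows of each era, with $Y_u$ indicating any vote.

There are at most $3T$ applications, so all of them hold with probability at least $1-3Te^{-\Lambda}\ge1/2$. Steps 3 and 4 take place on this event.

*Step 3: growth along a chain.* Call a chain *loud* if at least half of the windows in one of its batches are loud. Call it *started* if a window of its first batch votes for its item. We claim that every started chain is loud.

Suppose that a chain for $i$ is started but not loud. When any of its later batches begins, $V_i$ has some value $v\ge1$. At least $Q/2$ windows of that batch are quiet. By (11), the first application of (14), and (13), the batch casts at least
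$$\frac{Qqv}{16}-\Lambda\ge v$$
votes for $i$. Thus $V_i$ doubles $\Lambda-1$ times and exceeds $T$, which is impossible.

*Step 4: growth across eras.* Consider an era with $k\ge P/(2Q)$ chains, of which $\ell$ are loud. Let $v\ge b$ be the value of $V+b$ when the era begins. Suppose that $\ell<k/2$.

By Step 3, more than $k/2$ chains are neither loud nor started. The first batch of each has at least $Q/2$ quiet windows. In the second application of (14), each of these windows has $\pi_u\ge qv/(4N)$, by (11). The left side of (14) counts started chains, so it is at most $\ell$. Therefore, using (13),
$$\ell\ge\frac{kQqv}{32N}-\Lambda\ge\frac{Pqv}{64N}-\Lambda\ge\frac{Pqv}{128N}.$$

The era contains at least $\ell Q/2$ loud windows, each of which votes with conditional probability above $1/2$. By the third application of (14) and by (13), the era casts at least
$$\frac{\ell Q}{8}-\Lambda\ge\frac{PQqv}{2^{10}N}-\Lambda\ge\frac{PQqv}{2^{11}N}\ge v$$
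votes. So $V+b$ at least doubles, and $V\ge1$ afterwards.

If this happened in all $\Lambda$ eras, we would obtain $V+b\ge2^{\Lambda-1}\ge4T$, although $V+b\le2T$. Hence some era has $\ell\ge k/2$. That era contains at least $kQ/4\ge P/8$ loud windows.

*Step 5: conclusion.* The event of Step 2 has probability at least $1/2$, so the expected number of loud windows is at least $P/16$. Each loud window votes with conditional probability above $1/2$. Thus $EV_{\rm end}\ge P/32$. ∎

### A.5. Summing over the Stages

There are at most $F\Lambda^2$ types, and every type has $X-EX'\ge-1$ by (9). Averaging Lemma 4 over the random type gives $EX'\le(1-\alpha)X+1$ when $X\ge\Psi/\sqrt w$, and $EX'\le X+1$ otherwise. In both cases,

$$EX'\le(1-\alpha)X+\frac{\alpha\Psi}{\sqrt w}+1.\tag{15}$$

Now remove the conditioning. Let $X_j$ and $X_j'$ be the expectations of $X$ and $X'$ for stage $j$. Let $X_{J+1}$ be the expected regret in the periods that no stage keeps. The suggestion $a_t'$ is computed before the decision to keep $t$, so

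$$X_{j+1}=(1-w_j)X_j'.\tag{16}$$

Put $B_j=\Psi/\sqrt{w_j}$ for $j\le J$, and $B_{J+1}=\sqrt{1-\alpha}\,B_J$. Then $B_{j+1}=\sqrt{1-\alpha}\,B_j$ for all $j\le J$. We claim that

$$X_j\le3B_j+1/\alpha,\qquad 1\le j\le J+1.\tag{17}$$

Since $w_1\le1/T$, we have $B_1\ge T\ge X_1$. If (17) holds for $j$, then (15) gives
$$X_j'\le(3-2\alpha)B_j+1/\alpha\le3B_{j+1}+1/\alpha.$$
The right side is positive, so (16) gives (17) for $j+1$.

By (10) and (16),
$$R(T,i^*)\le X_{J+1}+\sum_{j=1}^J\Big(2w_jX_j-\frac{w_j}{1-w_j}X_{j+1}+w_j+\Lambda\sqrt{w_jNT}\Big).$$
The shares increase with $j$ and are at most $1/2$. After collecting terms, the coefficient of $X_j$ therefore lies in $[0,2w_j]$ for $j\le J$, and that of $X_{J+1}$ lies in $[0,1]$. We may thus substitute the upper bounds (17), even if some $X_j$ are negative. Using $\sum_jw_j\le1$, $\sum_j\sqrt{w_j}\le2/\sqrt\alpha$ and $B_{J+1}\le\Psi/\sqrt\alpha$, we obtain
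$$R(T,i^*)\le\frac{16\Psi}{\sqrt\alpha}+\frac4\alpha.$$

If $1/\alpha\le T$, then $1/\alpha\le\Psi/\sqrt\alpha$. If $1/\alpha>T$, then $R(T,i^*)\le T\le\Psi/\sqrt\alpha$ directly. In either case,
$$R(T,i^*)\le\frac{20\Psi}{\sqrt\alpha}\le2^{36}\Lambda^{21}\sqrt{F\,K(S+N)\,T}.$$
This proves Theorem 1. ∎
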